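# ESTIMATING GIBBS POTENTIALS FROM A BLURRED AND NOISY IMAGE AT THE CLEAN-IMAGE RATE

Claude

*Autonomous unpublished manuscript*

**Summary**

A random field with finitely many integer grey-levels is blurred by a known nonzero point-spread function of finite support. Each pixel is then corrupted independently, with known and linearly independent noise laws. The blur need not be invertible. We show that, if the field has finite energy, every local statistic of the unobserved image has an exactly unbiased estimator with finite moments. All pattern frequencies can therefore be estimated at the parametric rate. For Gibbs fields whose pair-potentials decay exponentially or at a sufficient polynomial rate, the minimax rates for the potential and the local characteristics are the same as for a clean image. For an arbitrary nonzero summable blur with Gaussian noise, we prove identifiability and consistency. Neither mixing, stationarity nor uniqueness of the Gibbs field is assumed.

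*Key words and phrases:* Gibbs random fields, degraded data, deconvolution, unbiased estimation, minimax rate, phase transition.

## 1. Introduction.

In the image model of Geman and Geman (1984), a scene is drawn from a Gibbs random field (GRF), blurred, distorted by a sensor and corrupted by noise. Restoration requires the potential of the GRF, and often the degraded picture is the only source of information about it. We ask how much the degradation costs.

For finitely many parameters, Comets and Gidas (1992) proved that maximum likelihood from degraded data is consistent in identifiable models, irrespective of phase transition. Younes (1989) studied its computation. Frigessi and Piccioni (1990) and Barsky and Gandolfi (1995) treated pixelwise noise without blur. Ji (1990) took up potentials with infinitely many parameters and constructed consistent sieve estimators from clean data. He left open the nonparametric problem for more complex degradations, and the removal of an a priori bound on the potential. Since then, Dagan et al. (2021) have obtained nearly sharp error bounds for one clean sample of an Ising model. Goel, Kane and Klivans (2019) have treated independent samples with missing or flipped spins.

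Blur raises a different difficulty. The transfer function of a moving average has zeros, so linear inversion gives infinite variance. Such zeros usually slow the rate of estimation [cf. Hall and Meister (2007)], and they do so for Gaussian fields (Remark 3.1).

We prove that for finitely many integer grey-levels there is no such loss. Suppose the blur is nonzero and finitely supported, and the noise laws are linearly independent. Theorem 3.1 then supplies an unbiased substitute for any function of $m$ pixels of the scene. Its moments grow at most exponentially in $m$, wherever those pixels lie. The scene need only have finite energy. Theorems 3.2 and 3.3 deduce that pair-potentials of exponential or sufficiently fast polynomial decay are estimable at exactly the clean-image minimax rate. Theorem 3.4 removes the a priori bound at a logarithmic price. Theorem 3.5 shows that even a band-limited blur with Gaussian noise leaves the potential identifiable.

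Two ingredients are borrowed. The reduction of a blur to a product of difference operators is the dilation argument of Kari and Szabados (2020), from symbolic dynamics. Our contrast is the interaction screening objective of Vuffray et al. (2016), which Goel, Kane and Klivans (2019) debiased for pixelwise noise. The new step is the unbiased inversion of difference operators in the presence of noise.

The results have two limitations.

(i) The blur and the noise laws are known.

(ii) The constants depend on the degradation and can be very large. We determine rates, and make no claim of computational practicality.

Section 2 describes the model and Section 3 states the results. The unbiased estimators are constructed in Section 4. The rates for potentials are proved in Section 5, and blurs of infinite support are treated in Section 6.

## 2. Mathematical model and preliminaries.

### 2.1. The scene.

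Let $d\ge1$, let $S\subset\mathbb Z$ have $r$ elements, $2\le r<\infty$, and let $X$ be a random element of $\Omega=S^{\mathbb Z^d}$. Write $\|\xi\|$ for the maximum norm, $\Lambda_n=\{\xi:\|\xi\|\le n\}$, $N=|\Lambda_n|$ and $(\tau_ix)_j=x_{i+j}$. For $F:\Omega\to\mathbb R$ put
$$\langle F\rangle_n=N^{-1}\sum_{i\in\Lambda_n}F(\tau_iX).$$

For $\gamma>0$ let $\mathcal P_\gamma$ be the set of laws such that
$$P(X_i=z\mid X_j,\ j\ne i)\ge\gamma\quad\text{a.s., for all } i\in\mathbb Z^d,\ z\in S.$$
Such laws are said to have *finite energy*. The set $\mathcal P_\gamma$ is invariant under translations, although its members need not be stationary.

A *pair-potential* $\theta=(\theta_\xi)$ consists of a vector $\theta_0\in\mathbb R^S$ with sum zero and matrices $\theta_\xi\in\mathbb R^{S\times S}$, $\xi\neq0$. These have zero row and column sums, and $\theta_{-\xi}=\theta_\xi^{\mathsf T}$. With $|\cdot|$ the Euclidean norm, set
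$$|\theta|_1=\sum_\xi|\theta_\xi|,\qquad |\theta|_2^2=\sum_{\xi\ne0}|\theta_\xi|^2 .$$
Note that $|\cdot|_2$ omits the external field $\theta_0$. For $|\theta|_1<\infty$, the local energy and the *local characteristic* are
$$e_\theta(x)=\theta_0(x_0)+\sum_{\xi\ne0}\theta_\xi(x_0,x_\xi),\qquad 
f_\theta(x)=\frac{\exp e_\theta(x)}{\sum_{z\in S}\exp e_\theta(x^{0\to z})},$$
where $x^{j\to z}$ is $x$ with $x_j$ replaced by $z$.

Let $\mathcal G(\theta)$ be the set of laws whose conditional probability at each site $j$, given all other sites, is $f_\theta(\tau_jx)$. These are the infinite-volume GRF [Georgii (1988)]. The set $\mathcal G(\theta)$ is nonempty and lies in $\mathcal P_\gamma$ with $\gamma=r^{-1}\exp(-2|\theta|_1)$.

For a sequence $b_\xi=b_{-\xi}\ge0$ with $B^2=\sum b_\xi^2<\infty$, let
$$\Theta(b)=\Big\{\theta:\sum_\xi|\theta_\xi|^2/b_\xi^2\le1\Big\},\qquad \eta_n^2=\sum_{\|\xi\|>n}b_\xi^2,$$
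with $\theta_\xi=0$ wherever $b_\xi=0$. On $\Theta(b)$ we have $|\theta|_1\le B$ and $\sum_{\|\xi\|>n}|\theta_\xi|\le\eta_n$.

**Example 2.1.** Ji's local energy is $hV(x_0)+\sum J(\xi)U(x_0,x_\xi)$. It corresponds to $\theta_\xi=J(\xi)U^\circ$, where $U^\circ$ is the doubly centered $U$, and the remaining terms in $x_0$ go into $\theta_0$. If $U^\circ\ne0$ and $V$ is nonconstant, then $(h,J)$ is a linear function of $\theta$ that is bounded in $\ell^1$.

### 2.2. The degradation.

A summable kernel $g$ acts on bounded fields by $(g\cdot x)_i=\sum_vg(v)x_{i+v}$. Products of kernels are convolutions, and $t^v$ denotes the unit mass at $v$. The blurred image is $Z=H\cdot X$. Except in Theorem 3.5 we assume:

**(D1)** $H$ is real, nonzero and finitely supported.

Then $Z_i$ ranges over a finite set $\mathcal Z\subset\mathbb R$.

**(D2)** Given $X$, the observations $Y_i$ are independent with laws $\nu_{Z_i}$, and the measures $\nu_z$, $z\in\mathcal Z$, are linearly independent.

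The data are $(Y_i,\ i\in\Lambda_{3n})$, so the sample size is of order $N$.

**Example 2.2.** (D2) holds for $Y_i=\phi(Z_i)+\epsilon_i$, with $\phi$ injective and i.i.d. errors of any known law. Indeed, the characteristic function of the error is nonzero near the origin, and distinct exponentials are linearly independent on any interval. (D2) also holds for Poisson counts with distinct means, and it persists when pixels are missing independently with probability less than one. Clean data are the case $H=t^0$, $\nu_z=\delta_z$.

## 3. Main results.

### 3.1. Unbiased estimation of local statistics.

Write $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|_{p,\gamma}$ for its supremum over all laws of $X$ in $\mathcal P_\gamma$.

**Theorem 3.1.** *Assume (D1) and (D2). Let $F:\Omega\to\mathbb R$ depend only on the pixels in a finite nonempty set $A$. There are bounded functions $F_\rho(Y)$, $\rho=0,1,\dots$, constructed without reference to the law of $X$, such that $F_\rho$ depends only on the observations in $A+\Lambda_\rho$ and, for all $p\ge1$ and $\gamma>0$,*
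$$\sum_\rho(1+\rho)^d\|F_\rho(Y)\|_{p,\gamma}\le C^{|A|}\|F\|_\infty. \tag{3.1}$$
*Here $C$ depends only on $p,\gamma,d,S,H,\nu$. Under every law of finite energy,*
$$E\Big[\sum_\rho F_\rho(Y)\,\Big|\,X\Big]=F(X)\quad\text{a.s.} \tag{3.2}$$

For $A\subset\Lambda_n$, the following statistic is computable from the data:
$$\langle F\rangle_n^\sharp=N^{-1}\sum_{i\in\Lambda_n}\sum_{\rho\le n}F_\rho(\tau_iY).$$

**Corollary 3.1.** *Assume (D1) and (D2). For $A\subset\Lambda_n$, with $C$ depending only on $\gamma,d,S,H,\nu$,*
$$\|\langle F\rangle_n^\sharp-\langle F\rangle_n\|_{2,\gamma}\le C^{|A|}\|F\|_\infty N^{-1/2}. \tag{3.3}$$

The target in (3.3) is the realized frequency in the hidden scene. It need not converge as $n\to\infty$.

### 3.2. Construction of the estimator and its rate.

Choose orthonormal bases of the centered vectors and of the doubly centered matrices. Then $e_\theta=\sum_\alpha\theta_\alpha\varphi_\alpha$, where each index $\alpha$ is attached to a site $\xi(\alpha)$, with at most $r^2$ indices per site. The function $\varphi_\alpha$ depends on $x_0$ and $x_{\xi(\alpha)}$, and $|\varphi_\alpha|\le1$.

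Let $I_n=\{\alpha:\xi(\alpha)\in\Lambda_n\}$. For $\beta=(\beta_1,\dots,\beta_m)\in I_n^m$ put
$$\varphi_\beta=\prod_l\varphi_{\beta_l},\qquad \vartheta_\beta=\prod_l\vartheta_{\beta_l},\qquad b_\beta=\prod_lb_{\xi(\beta_l)}.$$
We regard $\varphi_\beta$ as a function of the pixels $0,\xi(\beta_1),\dots,\xi(\beta_m)$.

With a clean image one would minimize $M_n(\vartheta)=\langle\exp(-e_\vartheta)\rangle_n$. We use instead
$$M_n^\sharp(\vartheta)=1+\sum_{m=1}^{\lceil\log N\rceil+1}\frac{(-1)^m}{m!}\sum_{\beta\in I_n^m}\vartheta_\beta\langle\varphi_\beta\rangle_n^\sharp .$$
Let $\hat\theta_n$ be a measurable minimizer of $M_n^\sharp$ over the compact sieve
$$\Theta_n(b)=\{\vartheta\in\Theta(b):\vartheta_\xi=0\text{ for }\|\xi\|>n\}.$$

**Theorem 3.2.** *Assume (D1) and (D2). For $\delta>0$ put $D=1+\sum_{\xi\ne0}b_\xi^2/(b_\xi^2+\delta^2)$. For all $\theta\in\Theta(b)$ and $P\in\mathcal G(\theta)$,*
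$$E|\hat\theta_n-\theta|_2^2+D^{-1}E|\hat\theta_n-\theta|_1^2\le C\,(D/N+\delta^2+\eta_n^2),$$
*where $C$ depends only on $B,d,S,H,\nu$.*

We consider three classes, each with an effective number of parameters $K$. The constants $b_0,a>0$ and $s$ are fixed.

| Class | $b_\xi$ | $K$ |
|---|---|---|
| (E) | $b_0\exp(-a\lVert\xi\rVert)$ | $(\log N)^d$ |
| (P) | $b_0(1+\lVert\xi\rVert)^{-s}$, with $s\ge0.81\,d$ | $N^{d/(2s+d)}$ |
| (M) | $b_0K^{-1/2}$ on $\Lambda_k$, zero elsewhere | $(2k+1)^d$, with $k\geq 1$ and $K\le\sqrt N$ |

Every potential satisfying Ji's decay assumption belongs to a class (E). In (M) the range $k$ may grow with $n$.

**Theorem 3.3.** *Assume (D1) and (D2), and let $b$ be as in (E), (P) or (M). For large $n$, the minimax root-mean-square risk over $\theta\in\Theta(b)$ and $P\in\mathcal G(\theta)$ is of exact order*

(i) $\sqrt{K/N}$ *for estimating $\theta$ in $|\cdot|_2$;*

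(ii) $K/\sqrt N$ *for estimating $\theta$ in $|\cdot|_1$, and for estimating $f_\theta$ in the supremum norm.*

*These orders are attained by $\hat\theta_n$ and $f_{\hat\theta_n}$. They are the same as for clean data.*

To dispense with knowledge of the class, put
$$\operatorname{pen}(\vartheta)=\sum_{j\ge1}2^{jd/2}\Big(\sum_{2^{j-1}\le\|\xi\|<2^j}|\vartheta_\xi|^2\Big)^{1/2},\qquad 
b^*_\xi=\frac{(\log\log N)^{1/2}}{(2+\|\xi\|)^{d/2}\log(2+\|\xi\|)} .$$
Let $\check\theta_n$ minimize $M_n^\sharp+N^{-1/2}(\log N)\operatorname{pen}$ over $\Theta_n(b^*)$.

**Theorem 3.4.** *Assume (D1) and (D2). Uniformly over $\theta$ in any fixed class (E) or (P) and $P\in\mathcal G(\theta)$, with probability tending to one,*
$$|\check\theta_n-\theta|_2\le(\log N)^2\sqrt{K/N},\qquad |\check\theta_n-\theta|_1\le(\log N)^2K/\sqrt N .$$

**Remark 3.1.** The analogue of Theorem 3.3 fails for Gaussian scenes. Take $d=2$, $H=(t^0+t^{(1,0)})/2$ and additive Gaussian noise. Compare the Gaussian fields with inverse spectral densities $1$ and $1+c\delta^{s-1/2}\psi((\omega_1-\pi)/\delta)$, where $\psi$ is a smooth even bump. Their interaction coefficients lie in a fixed ellipsoid of type (P) and differ by order $\delta^s$ in $\ell^2$. Since $|\hat H|\le C\delta$ on the bump, the Kullback–Leibler divergence between the data laws is $O(N\delta^{2s+4})$. The minimax risk is thus at least of order $N^{-s/(2s+4)}$. For discrete grey-levels it is $N^{-s/(2s+2)}$.

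### 3.3. Blurs of infinite support.

**Theorem 3.5.** *Let $H$ be any known nonzero real summable kernel. Let $Y$ be $H\cdot X$ plus independent $N(0,\sigma^2)$ errors, with $\sigma$ known.*

(i) *Two laws of finite energy which give the same law of $Y$ are equal.*

(ii) *For each fixed $\Theta(b)$ there is an estimator which converges to $\theta$ in $|\cdot|_1$, in probability, for every $\theta\in\Theta(b)$ and $P\in\mathcal G(\theta)$.*

The transfer function here may vanish outside an arbitrarily narrow band.

## 4. Construction of the unbiased estimators.

A simple case indicates the plan. Suppose $Z_i=X_{i+1}-X_i$ on $\mathbb Z$. Where $Z_i$ takes its largest possible value, $X_i$ is known; call such a site an *anchor*. Summing $Z$ up to the first anchor recovers $X_0$. However, debiasing the indicator that the first anchor is at distance $\ell$ can cost a factor exponential in $\ell$.

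We therefore accept an anchor at distance $k$ only with weight $k^{-2/3}$. These weights have a divergent sum, so the search ends. Their squares have a convergent sum, so the accumulated noise stays bounded.

In this section, constants depend only on $p,\gamma,d,S,H,\nu$.

### 4.1. Removing the noise from polynomials.

**Lemma 4.1.** *There are $R<\infty$ and a randomization, applied independently to each $Y_i$, which produces complex variables $\hat Z_i$ with $|\hat Z_i|=R$ such that*
$$E[\Phi(\hat Z)\mid X]=\Phi(Z) \tag{4.1}$$
*for every polynomial $\Phi$ in finitely many coordinates.*

**Proof.** By (D2) there are bounded real functions $\psi_z$ with $\int\psi_z\,d\nu_{z'}=1\{z=z'\}$. The Poisson kernels
$$\Pi_z(\omega)=(R^2-z^2)/|Re^{\mathrm i\omega}-z|^2,\qquad z\in\mathcal Z,$$
tend uniformly to $1$ as $R\to\infty$. For large $R$ and every $y$, the function $1+\sum_z\psi_z(y)(\Pi_z(\omega)-1)$ is therefore a probability density with respect to $d\omega/2\pi$.

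Draw $\omega_i$ from this density with $y=Y_i$, and put $\hat Z_i=Re^{\mathrm i\omega_i}$. Given $X$, the $\omega_i$ are independent with densities $\Pi_{Z_i}$. Poisson's formula gives $E[\hat Z_i^k\mid X]=Z_i^k$ for all $k\ge0$. □

We identify a function $G$ on $\mathcal Z^T$, with $T$ finite, with its Lagrange interpolation polynomial. Then
$$|G(\hat Z)|\le C^{|T|}\|G\|_\infty. \tag{4.2}$$

### 4.2. Difference operators and anchors.

Call a field computed from $X$ *readable* if, for every configuration, its value at $i$ is a fixed function of finitely many coordinates of $\tau_iZ$. The next lemma adapts Lemma 7 and Theorem 11 of Kari and Szabados (2020), as numbered in the arXiv version.

**Lemma 4.2.** *There are $q\ge0$ and nonzero $v_1,\dots,v_q\in\mathbb Z^d$ such that $\prod_{l=1}^q(t^{v_l}-1)\cdot X$ is readable.*

**Proof.** Choose a $\mathbb Q$-linear map $\lambda$ from the rational span of the values of $H$ to $\mathbb Q$, such that $h=\lambda\circ H$ is integer-valued and nonzero. As $X$ is integer-valued, $(h\cdot X)_i=\lambda(Z_i)$. So $h\cdot X$ is readable.

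Put $h_k=\sum_wh(w)t^{kw}$. All the fields $h_k\cdot X$ are bounded by $M=\max_S|z|\sum_w|h(w)|$. For a prime $\mathfrak p>2M$, we have $h_{k\mathfrak p}\equiv h_k^{\mathfrak p}$ modulo $\mathfrak p$. Thus $(h_{k\mathfrak p}\cdot X)_i$ is the unique integer in $[-M,M]$ congruent to $(h_k^{\mathfrak p-1}\cdot(h_k\cdot X))_i$. By induction, $h_k\cdot X$ is readable whenever all prime factors of $k$ exceed $2M$. This includes $k=1+j\kappa$ for $j\ge0$, where $\kappa=(2M)!$.

Let $w_0,\dots,w_q$ be the support of $h$. Write $\prod_{l=1}^q(y-t^{\kappa w_l})=\sum_jc_jy^j$, where the $c_j$ are finitely supported kernels. Then
$$\sum_jc_jh_{1+j\kappa}=\sum_wh(w)t^w\prod_{l=1}^q(t^{\kappa w}-t^{\kappa w_l})=h(w_0)t^{w_0}\prod_{l=1}^q(t^{\kappa w_0}-t^{\kappa w_l}).$$
The left side applied to $X$ is readable. Up to a nonzero scalar and a translation, the right side is the required product, with $v_l=\kappa(w_0-w_l)$. □

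Put $V^0=X$ and $V^l=(t^{v_l}-1)\cdot V^{l-1}$. Each $V^l$ takes values in a finite set, and $V^q$ is readable.

**Lemma 4.3.** *There are a finite set $T$ and a pattern $x^*\in S^T$ such that $a_i=1\{(\tau_iX)_T=x^*\}$ is readable. On $\{a_i=1\}$, each of $V_i^0,\dots,V_i^q$ equals a known constant.*

**Proof.** Let $T_0$ be a finite set of pixels which determines $V^0_0,\dots,V^q_0$. For each $j\in T_0$, the map $g\mapsto(gH)(j)$ is a nonzero linear functional on the finitely supported real kernels. Hence there is a $g$ for which $T=\operatorname{supp}(gH)$ contains $T_0$.

The quantity $(g\cdot Z)_i=\sum_j(gH)(j)X_{i+j}$ attains its largest possible value for exactly one pattern on $i+T$. That pattern takes the value $\max S$ where $gH>0$ and $\min S$ where $gH<0$. □

Let $\hat a_i$ be the interpolation polynomial of $a_i$ evaluated at $\hat Z$. By (4.1) and (4.2), $E[\hat a_i\mid X]=a_i$ and $|\hat a_i|\le C$.

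**Lemma 4.4.** *For $p\ge1$ there are $c,C>0$ such that, for every finitely supported family $\varepsilon_i\in[0,1]$,*
$$\Big\|\prod_i(1-\varepsilon_i\hat a_i)\Big\|_{p,\gamma}\le\exp\Big(-c\sum_i\varepsilon_i+C\sum_i\varepsilon_i^2\Big).$$

**Proof.** Partition $\mathbb Z^d$ into finitely many cosets of a sparse sublattice. Choose it so that, within a coset, the sets $i+T$ are disjoint and the $\hat a_i$ involve disjoint coordinates of $\hat Z$. By Hölder's inequality it suffices to treat one coset, with a larger $p$.

We have $|1-\varepsilon w|^2\le\exp(-2\varepsilon\operatorname{Re}w+\varepsilon^2|w|^2)$. Given $X$, the $\operatorname{Re}\hat a_i$ are independent and bounded, with means $a_i$. Hoeffding's lemma gives
$$E\prod_i|1-\varepsilon_i\hat a_i|^p\le\exp\Big(C\sum_i\varepsilon_i^2\Big)\,E\exp\Big(-\sum_i\varepsilon_ia_i\Big).$$
Finite energy gives $P(a_i=1\mid X_j,\ j\notin i+T)\ge\gamma^{|T|}$. Conditioning on one window at a time, we bound the last expectation by $\prod_i(1-\gamma^{|T|}\varepsilon_i/2)$. □

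### 4.3. Inverting the differences.

**Proposition 4.1.** *Let $0\le l\le q$, let $A$ be finite, and let $F$ be a real function of $V_A^l=(V^l_j)_{j\in A}$. There are real polynomials $\Phi_\rho$ in the coordinates $A+\Lambda_\rho$, not depending on $p$, $\gamma$ or the law of $X$, such that*
$$\sum_{\rho\ge0}(1+\rho)^d\|\Phi_\rho(\hat Z)\|_{p,\gamma}\le C^{|A|}\|F\|_\infty \tag{4.3}$$
*for all $p\ge1$ and $\gamma>0$. Moreover $\sum_\rho\Phi_\rho(Z)=F(V^l_A)$ a.s. under every law of finite energy.*

**Proof.** The case $A=\emptyset$ is trivial. We use downward induction on $l$. For $l=q$ a single polynomial suffices, by Lemma 4.2 and (4.2). Assume the assertion for $V'=V^l$, and write $V=V^{l-1}$ and $v=v_l$. Thus $V'_i=V_{i+v}-V_i$.

*Step 1: a partition of unity.* For $j\in A$ let
$$L_j=\min\{k\ge1:j+kv\in A\}\le\infty.$$
The segments $\{j+kv:1\le k<L_j\}$, $j\in A$, are pairwise disjoint. With $\varepsilon_k=k^{-2/3}$, define for integers $1\le m\le L_j$
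$$w_{j,m}=\prod_{k=1}^{m-1}(1-\varepsilon_ka_{j+kv})\times
\begin{cases}\varepsilon_ma_{j+mv},&m<L_j,\\ 1,&m=L_j.\end{cases}$$
So the search from $j$ stops either at an anchor or at the next point of $A$.

If $L_j<\infty$, then $\sum_mw_{j,m}=1$ by telescoping. If $L_j=\infty$, the same holds a.s. Indeed, the decreasing remainder $\prod_{k\le m}(1-\varepsilon_ka_{j+kv})$ tends to zero in mean, by (4.1) and Lemma 4.4.

For $\ell=(\ell_j)_{j\in A}$ put $w_\ell=\prod_jw_{j,\ell_j}$, so that $\sum_\ell w_\ell=1$ a.s. Regard $w_\ell$ as a polynomial in $Z$ by inserting the interpolation polynomial of each $a_i$. We have $\sum_{k<m}\varepsilon_k\ge m^{1/3}-1$ and $\sum_k\varepsilon_k^2<\infty$. Since the segments are disjoint, Lemma 4.4 yields
$$\|w_\ell(\hat Z)\|_{2p,\gamma}\le C^{|A|}\prod_{j\in A}\exp(-c\ell_j^{1/3}). \tag{4.4}$$

*Step 2: expressing $F$ through $V'$.* Fix $\ell$ and put
$$\Delta_j=\sum_{k=0}^{\ell_j-1}V'_{j+kv}=V_{j+\ell_jv}-V_j.$$
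However large $\ell_j$ is, $\Delta_j$ lies in a fixed finite set. Let $m_0$ be the cardinality of that set.

Suppose $w_\ell\ne0$. For each $j$, either $j+\ell_jv$ is an anchor, where $V$ is known, or it is the next point of $A$ on the same line. The first alternative holds for the last point of $A$ on each line. Working backwards along the lines, we recover $V_A$ from $\Delta=(\Delta_j)$ by a rule depending only on $A$ and $\ell$. Hence
$$w_\ell F(V_A)=w_\ell F^{(\ell)}(\Delta)$$
for a function $F^{(\ell)}$ with $\|F^{(\ell)}\|_\infty\le\|F\|_\infty$. We set it equal to zero at impossible values of $\Delta$.

Interpolate $F^{(\ell)}$ by a polynomial of degree less than $m_0$ in each $\Delta_j$. Its coefficients have absolute sum at most $C^{|A|}\|F\|_\infty$. Expanding the $\Delta_j$ gives a finite sum
$$F^{(\ell)}(\Delta)=\sum_Gc_{\ell,G}\,G(V'),\qquad \sum_G|c_{\ell,G}|\le C^{|A|}\|F\|_\infty\prod_j\ell_j^{m_0}. \tag{4.5}$$
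Each $G$ is a monomial of degree at most $m_0|A|$. It therefore involves at most $m_0|A|$ sites and is bounded by $C^{|A|}$.

*Step 3: summation.* The induction hypothesis gives polynomials $\Phi_{G,\rho}$ for each $G$, with
$$\sum_\rho(1+\rho)^d\|\Phi_{G,\rho}(\hat Z)\|_{2p,\gamma}\le C^{|A|}. \tag{4.6}$$
The polynomial $c_{\ell,G}\,w_\ell\,\Phi_{G,\rho}$ involves only coordinates in $A+\Lambda_{\rho'}$. Here $\rho'=\rho+C_0\max_j\ell_j$, for a positive integer $C_0$ depending only on $H$ and $S$. Let $\Phi_{\rho'}$ be the sum of the finitely many such polynomials with a given $\rho'$.

Note that $1+\rho'\le(1+C_0)(1+\rho)\prod_j\ell_j$. By Hölder's inequality and (4.4)–(4.6), the left side of (4.3) is at most
$$C^{|A|}\|F\|_\infty\Big(\sum_{m\ge1}m^{m_0+d}\exp(-cm^{1/3})\Big)^{|A|}.$$
This proves (4.3). By (4.1) and Jensen's inequality, the same bound shows that the triple series evaluated at $Z$ converges absolutely a.s. Summing over $\rho$, then $G$, then $\ell$ gives $F(V_A)$. □

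**Proof of Theorem 3.1.** Take $l=0$ and put $F_\rho(Y)=E[\operatorname{Re}\Phi_\rho(\hat Z)\mid Y]$. This expectation involves only the known randomization. Jensen's inequality gives (3.1), and (4.1) gives (3.2). □

**Proof of Corollary 3.1.** Put $U_{i,\rho}=F_\rho(\tau_iY)-E[F_\rho(\tau_iY)\mid X]$. By (3.2),
$$\langle F\rangle^\sharp_n-\langle F\rangle_n=\sum_{\rho\le n}\frac1N\sum_{i\in\Lambda_n}U_{i,\rho}-\sum_{\rho>n}\frac1N\sum_{i\in\Lambda_n}E[F_\rho(\tau_iY)\mid X].$$
By conditional independence, $U_{i,\rho}$ is orthogonal to $U_{j,\rho}$ unless $i-j\in A-A+\Lambda_{2\rho}$. So the first sum has $L^2$ norm at most
$$|A|N^{-1/2}\sum_\rho(4\rho+1)^{d/2}\|F_\rho(Y)\|_{2,\gamma}.$$
By (3.1), this is at most $C^{|A|}\|F\|_\infty N^{-1/2}$, and the second sum has norm at most $C^{|A|}\|F\|_\infty(1+n)^{-d}$. □

## 5. The rate of convergence for the potential.

Fix $\theta\in\Theta(b)$ and $P\in\mathcal G(\theta)$. In this section $C$ depends only on $d,S,H,\nu$ and an upper bound for $|\theta|_1$. The letter $L\geq 1$ denotes a quantity of the form $C\exp(CB)$. A random variable is called *small* if its $L^2$ norm is at most $LN^{-1/2}$.

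### 5.1. The basic inequality.

Write $f_j=f_\theta\circ\tau_j$, and let
$$E_jg(x)=\sum_zf_j(x^{j\to z})g(x^{j\to z})$$
be the conditional expectation given all pixels except $j$. Let $\operatorname{osc}_jg$ be the largest change of $g$ when only $x_j$ is altered. The norm $[g]=\|g\|_\infty+\sum_j\operatorname{osc}_jg$ is submultiplicative. For $i\ne j$, both $\operatorname{osc}_if_j$ and $\operatorname{osc}_i(1/f_j)$ are at most $C|\theta_{i-j}|$. It follows that $[1/f_j]\le C$ and $[E_jg]\le C[g]$.

The next lemma is a standard use of conditional centering [cf. Comets and Janžura (1998)].

**Lemma 5.1.** $\|\langle g-E_jg\rangle_n\|_2\le C[g]N^{-1/2}$, *uniformly in $j$.*

**Proof.** Put $g'=g-E_jg$ and $g'_i=g'\circ\tau_i$. Since $E_{i+j}g'_i=0$,
$$|Eg_i'g_k'|=|E\,g_i'(g_k'-E_{i+j}g_k')|\le\|g'\|_\infty\operatorname{osc}_{i+j-k}g'.$$
Now sum over $i,k\in\Lambda_n$. □

Let $\theta^n$ be $\theta$ truncated to $\Lambda_n$, and put $Q(u)=\langle e_u^2\rangle_n$.

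**Proposition 5.1.** *There are small variables $R_\xi\ge0$, $\xi\in\Lambda_n$, such that, simultaneously for all $\vartheta\in\Theta_n(b)$, with $u=\vartheta-\theta^n$,*
$$M_n^\sharp(\vartheta)-M_n^\sharp(\theta^n)\ge L^{-1}\{Q(u)+|u|_2^2\}-\sum_\xi R_\xi|u_\xi|-L\eta_n^2, \tag{5.1}$$
$$|u_0|\le L\Big\{Q(u)^{1/2}+\sum_{\xi\ne0}|u_\xi|\Big\}+R_0. \tag{5.2}$$

**Proof.** Call a term *admissible* if its absolute value is at most $\sum_\xi R_\xi|u_\xi|$, with small $R_\xi$ not depending on $\vartheta$.

*Step 1: the degradation.* For $\alpha\in I_n$ and $\beta\in I_n^m$ put $\Delta_{\alpha\beta}=\langle\varphi_\alpha\varphi_\beta\rangle^\sharp_n-\langle\varphi_\alpha\varphi_\beta\rangle_n$. By (3.3), $\|\Delta_{\alpha\beta}\|_2\le C^{m+2}N^{-1/2}$. The Cauchy–Schwarz inequality gives
$$\sup_{\Theta_n(b)}|\partial_\alpha(M_n^\sharp-M_n)|\le\sum_{m\le\lceil\log N\rceil}\frac1{m!}\Big(\sum_{\beta\in I_n^m}b_\beta^2\Delta_{\alpha\beta}^2\Big)^{1/2}+\sum_{m>\log N}\frac{B^m}{m!}.$$
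Here $\sum_{\beta\in I_n^m}b_\beta^2\le(rB)^{2m}$, and the last sum is at most $\exp(3B)/N$. The supremum is therefore small. By convexity of the sieve, replacing $M_n^\sharp$ by $M_n$ in (5.1) changes the left side by an admissible term.

*Step 2: convexity.* The local energies of $\vartheta$, $\theta^n$ and $\theta$ are bounded by $B$, and $|e_\theta-e_{\theta^n}|\le\eta_n$. Taylor's formula gives
$$M_n(\vartheta)-M_n(\theta^n)\ge\tfrac12\exp(-B)Q(u)-\exp(B)\,\eta_nQ(u)^{1/2}-\sum_\alpha u_\alpha\langle\varphi_\alpha\exp(-e_\theta)\rangle_n .$$
Since $\sum_z\varphi_\alpha(x^{0\to z})=0$, we have $E_0(\varphi_\alpha\exp(-e_\theta))=0$. By Lemma 5.1 the last sum is admissible. The first two terms together are at least $L^{-1}Q(u)-L\eta_n^2$.

*Step 3: a lower bound for $Q$.* By Lemma 5.1 there is a small $R_*\geq 0$ such that
$$\langle1\{x_0=z\}\rangle_n\ge\gamma-R_*\quad\text{for all }z\in S. \tag{5.3}$$
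Put $\zeta_\alpha=\varphi_\alpha/f_{\xi(\alpha)}$ if $\xi(\alpha)\ne0$, and $\zeta_\alpha=0$ otherwise. Let $\zeta_u=\sum_\alpha u_\alpha\zeta_\alpha$. For any $c_0>0$,
$$Q(u)\ge2c_0\langle\zeta_ue_u\rangle_n-c_0^2\langle\zeta_u^2\rangle_n. \tag{5.4}$$
Expand the right side over pairs of indices $\alpha,\alpha'$. Replace each product $\zeta_\alpha\varphi_{\alpha'}$ or $\zeta_\alpha\zeta_{\alpha'}$ by its image under $E_{\xi(\alpha)}$. By Lemma 5.1, each replacement changes the corresponding average by a small variable $\Delta'_{\alpha\alpha'}$. The total error is admissible, because
$$\Big|\sum_{\alpha'}u_{\alpha'}\Delta'_{\alpha\alpha'}\Big|\le2\Big(\sum_{\alpha'}b_{\xi(\alpha')}^2(\Delta'_{\alpha\alpha'})^2\Big)^{1/2}.$$

For $\xi=\xi(\alpha)\ne0$ we have $E_\xi(\zeta_\alpha g)(x)=\sum_z\varphi_\alpha(x_0,z)g(x^{\xi\to z})$. The row sums of $\varphi_\alpha$ vanish, so this is at most $r\operatorname{osc}_\xi g$ in absolute value. Consequently
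$$\sum_\alpha u_\alpha E_{\xi(\alpha)}(\zeta_\alpha e_u)=\sum_{\xi\ne0}\sum_zu_\xi(x_0,z)^2,$$
$$\Big|\sum_\alpha u_\alpha E_{\xi(\alpha)}(\zeta_\alpha\zeta_u)\Big|\le C|u|_2^2+C\sum_{\substack{\xi,\xi'\ne0\\ \xi\ne\xi'}}|u_\xi||u_{\xi'}||\theta_{\xi-\xi'}|\le C_1|u|_2^2 .$$
By (5.3), the first expression has average at least $(\gamma-R_*)|u|_2^2$. The term $R_*|u|_2^2$ is admissible, since $|u_\xi|\le2B$. Taking $c_0=\gamma/C_1$ in (5.4), we find that $Q(u)\ge(\gamma^2/C_1)|u|_2^2$ up to an admissible term. With Steps 1 and 2 this proves (5.1).

Finally, (5.3) gives
$$\gamma|u_0|^2-2BR_*|u_0|\le\langle u_0(x_0)^2\rangle_n\le\Big(Q(u)^{1/2}+\sum_{\xi\ne0}|u_\xi|\Big)^2.$$
This implies (5.2), after enlarging $R_0$. □

### 5.2. Upper and lower bounds.

**Proof of Theorem 3.2.** Constants may now depend on $B$. Let $u=\hat\theta_n-\theta^n$. Put $\lambda_0=D$ and $\lambda_\xi=b_\xi^2/(b_\xi^2+\delta^2)$ for $\xi\ne0$, and define
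$$W^2=\sum_\xi|u_\xi|^2/\lambda_\xi,\qquad \bar R^2=\sum_{\xi\in\Lambda_n}\lambda_\xi R_\xi^2 ,$$
with $0/0=0$. Then $E\bar R^2\le CD/N$ and $\sum R_\xi|u_\xi|\le\bar RW$. Also
$$D^{-1}\Big(\sum_{\xi\ne0}|u_\xi|\Big)^2\le\sum_{\xi\ne0}|u_\xi|^2/\lambda_\xi\le|u|_2^2+4\delta^2 .$$
With (5.2) this gives $W^2\le C\{Q(u)+|u|_2^2+\delta^2+\bar R^2\}$.

The left side of (5.1) is nonpositive at $\hat\theta_n$, so $Q(u)+|u|_2^2\le C(\bar RW+\eta_n^2)$. Hence $W^2\le C(\bar R^2+\delta^2+\eta_n^2)$. The theorem follows from $|u|_2\le W$, $|u|_1^2\le2DW^2$ and $|\theta-\theta^n|_1\le\eta_n$. □

**Proof of Theorem 3.3.** *Upper bounds.* Take $\delta^2=1/N$ in (E) and (M), and $\delta^2=K/N$ in (P). In each case $D\le CK$.

We also have $\eta_n^2\le CK/N$. This is clear in (E) and (M). In (P), $\eta_n^2\le CN^{1-2s/d}$, so the claim reduces to $4s^2-2sd-d^2\ge0$, which holds for $s\ge0.81d$.

Now apply Theorem 3.2 and the inequality $\|f_\theta-f_{\theta'}\|_\infty\le2|\theta-\theta'|_1$.

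*Lower bounds.* Take $k=\lfloor(\log N)/(4a)\rfloor$ in (E), $k=\lfloor N^{1/(2s+d)}\rfloor$ in (P), and the given $k$ in (M). Thus $|\Lambda_k|-1$ is of order $K$.

Fix distinct $z_1,z_2\in S$ and let $\chi=1_{\{z_1\}}-1_{\{z_2\}}$. With $\epsilon=c_1N^{-1/2}$, consider the cube of potentials
$$\theta_\xi=\theta_{-\xi}=\pm\tfrac\epsilon2\,\chi\otimes\chi,\qquad\xi\in\Lambda_k\setminus\{0\},$$
with all other components zero. For small $c_1$ the cube lies in $\Theta(b)$. Since $K\le C\sqrt N$, we may also arrange that its Dobrushin coefficients are at most $CK\epsilon\le1/2$.

We use the following case of Dobrushin's comparison theorem [Georgii (1988), Theorem 8.20]. Suppose the single-site conditional laws of two such Gibbs fields differ uniformly by at most $\epsilon'$ in total variation. If their Dobrushin coefficients are at most $1/2$, then their one-site marginals differ by at most $2\epsilon'$.

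Apply this to two adjacent vertices of the cube, after conditioning both fields on the same values at finitely many sites. The conditional laws of any further pixel differ by at most $C\epsilon$, and their masses are at least $\gamma$. Their Kullback–Leibler divergence is thus at most $C\epsilon^2$. By the chain rule, the divergence between the laws of $X$ on $\Lambda_{3n}+\operatorname{supp}H$ is at most $CN\epsilon^2=Cc_1^2$. The same bound holds for the data.

For small $c_1$, Assouad's lemma [Tsybakov (2009), Theorem 2.12] shows that any estimator with values in the cube has, at some vertex, at least $cK$ wrong signs in expectation.

On the cube, the log odds of $z_1$ against $z_2$ at the origin are $\sum_\xi\pm\epsilon\chi(x_\xi)$. Maximizing their difference over $x$ gives $\|f_\theta-f_{\theta'}\|_\infty\ge(\gamma/2)|\theta-\theta'|_1$. For each of the three losses, replacing an estimator by the nearest vertex at most doubles the loss. The lower bounds $c\epsilon\sqrt K$ and $c\epsilon K$ follow. □

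**Proof of Theorem 3.4.** For large $n$ the given class lies in $\Theta(b^*)$. Apply Proposition 5.1 with $b^*$, for which $L=(\log N)^{o(1)}$. Its proof used $\eta_n$ only as a bound for $|\theta-\theta^n|_1$. So we may keep the value of $\eta_n$ from the true class, which satisfies $\eta_n^2\le CK/N$.

Put $\kappa=N^{-1/2}\log N$ and $\kappa_1=N^{-1/2}(\log N)^{3/4}$. By Markov's inequality, outside an event of probability $O(L^2(\log N)^{-1/2})$,
$$R_0\le\kappa_1\quad\text{and}\quad\sum_{\xi\in\Lambda_n,\ 2^{j-1}\le\|\xi\|<2^j}R_\xi^2\le2^{jd}\kappa_1^2\ \text{ for all }j.$$
Let $u=\check\theta_n-\theta^n$. Use these bounds, (5.2), and $\sum_{\xi\ne0}|u_\xi|\le C\operatorname{pen}(u)$. For large $n$ they give
$$\sum_\xi R_\xi|u_\xi|\le Q(u)/(2L)+\tfrac\kappa2\operatorname{pen}(u)+\kappa^2 .$$

Split the penalty as $\operatorname{pen}'+\operatorname{pen}''$ according to whether $j\le J$ or $j>J$. In both classes we can choose $2^{Jd}$ of order $K$ so that $\operatorname{pen}''(\theta)\le CK/\sqrt N$. Also $\operatorname{pen}'(u)\le C\sqrt K|u|_2$. Minimality of $\check\theta_n$, (5.1) and the triangle inequality give
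$$\frac{Q(u)+|u|_2^2}{2L}+\frac\kappa2\operatorname{pen}(u)\le2\kappa\operatorname{pen}'(u)+2\kappa\operatorname{pen}''(\theta)+\kappa^2+L\eta_n^2\le\frac{|u|_2^2}{4L}+CL\kappa^2K .$$
Hence $Q(u)+|u|_2^2\le CL^2\kappa^2K$ and $\operatorname{pen}(u)\le CL\kappa K$. By (5.2), $|u|_1\le CL^2\kappa K$. Since $L=(\log N)^{o(1)}$, the theorem follows. □

## 6. Identifiability and consistency for summable blurs.

We reduce Theorem 3.5 to Theorem 3.1 by finding an integer filter whose output can be recovered from $H\cdot X$ by rounding. The use of Minkowski's theorem to produce small integer polynomials goes back to Hilbert and Fekete. For related rigidity results on discrete fields with spectral gaps, see Lachièze-Rey (2025) and the references there.

**Lemma 6.1.** *Let $H\ne0$ be real and summable, and let $0<\epsilon<1$. There are a nonzero, finitely supported integer kernel $m$ and a real summable kernel $g$ with $\sum_v|(m-gH)(v)|<\epsilon$.*

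**Proof.** In the complex convolution algebra $\ell^1(\mathbb Z^d)$, let $|\cdot|_H$ be the distance to the closed ideal generated by $H$. The characters of the quotient algebra are the evaluations of the Fourier transform on $\mathcal N=\{\hat H=0\}$. This is a closed, symmetric, proper subset of the torus. If it is empty, $H$ is invertible and there is nothing to prove.

Otherwise, by Weierstrass' theorem, choose a real even kernel $h$, supported in some $\Lambda_l$, such that
$$\hat h>0,\qquad \hat h\le1/4\text{ on }\mathcal N,\qquad \int\log\hat h\ge0.$$
Integrals are taken with respect to normalized Haar measure. The spectral radius formula gives $|h^k|_H\le3^{-k}$ for large $k$.

The $n_1=|\Lambda_k|$ vectors $t^jh^k$, $j\in\Lambda_k$, lie in $\mathbb R^{\Lambda_{(l+1)k}}$, which has dimension $n_2\le(l+1)^dn_1$. Let $y_1,\dots,y_{n_1}$ be orthonormal eigenvectors of their Gram matrix $\Gamma$. Since $\sum_i|\hat y_i|^2=n_1$, Jensen's inequality gives
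$$\log\det\Gamma=\sum_i\log\int\hat h^{2k}|\hat y_i|^2\ge2kn_1\int\log\hat h\ge0 .$$

Let $(o_i)$ be an orthonormal basis of the orthogonal complement of the vectors $t^jh^k$. Consider the symmetric convex body
$$\Big\{\sum_jc_jt^jh^k+\sum_ic'_io_i:\ |c_j|\le2^k,\ |c_i'|\le\epsilon/(2n_2)\Big\}.$$
Its volume is at least $2^{n_2}2^{kn_1}(\epsilon/(2n_2))^{n_2}$. This exceeds $2^{n_2}$ for large $k$, because $n_2\log n_2=O(n_1\log k)$. By Minkowski's theorem the body contains a nonzero integer vector $m$. For large $k$,
$$|m|_H\le n_1(2/3)^k+\epsilon/2<\epsilon.$$
This gives a complex $g$, and we take its real part. □

**Proof of Theorem 3.5.** (i) Dividing characteristic functions shows that the law of $Y$ determines the law of $H\cdot X$. Apply Lemma 6.1 with $\epsilon\max_S|z|<1/2$. Then $m\cdot X$ is obtained by rounding $g\cdot(H\cdot X)$, so its law is determined too. Now apply Theorem 3.1 with blur $m$ and no noise. For each local $F$, it expresses $EF(X)$ as the expectation of one fixed function of $m\cdot X$, under every law of finite energy.

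(ii) The set $\Theta(b)$ is compact for $|\cdot|_1$. Hence the set $\mathcal K$ of pairs $(\theta',\mu')$, with $\theta'\in\Theta(b)$ and $\mu'\in\mathcal G(\theta')$ stationary, is compact when measures carry the weak topology.

Enumerate the finitely supported rational kernels as $g_1,g_2,\dots$. Define the continuous functions $G_l(x)=\exp\{\mathrm i((g_lH)\cdot x)_0\}$ and the statistics
$$\hat G_l=\exp\Big(\frac{\sigma^2}2\sum_vg_l(v)^2\Big)\,\frac1N\sum_{j\in\Lambda_n}\exp\{\mathrm i(g_l\cdot Y)_j\}.$$
Set $\hat G_l=0$ if $g_l$ is not supported in $\Lambda_n$. Let $(\tilde\theta_n,\tilde\mu_n)$ be a measurable minimizer over $\mathcal K$ of
$$\sum_l2^{-l}\min\Big(1,\Big|\hat G_l-\int G_l\,d\mu'\Big|\Big).$$

For fixed $l$ and large $n$, the conditional mean of $\hat G_l$ given $X$ is $\langle G_l\rangle_n$, and its conditional variance is $O(1/N)$. By Lemma 5.1, $\langle F-E_0F\rangle_n\to0$ in probability for every cylinder indicator $F$. So any subsequence has a further subsequence along which, a.s., all the differences $\hat G_l-\langle G_l\rangle_n$ and $\langle F-E_0F\rangle_n$ tend to zero.

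Fix such an outcome. Let $(\theta',\mu',\mu)$ be a joint limit point of $\tilde\theta_n$, $\tilde\mu_n$ and $N^{-1}\sum_{i\in\Lambda_n}\delta_{\tau_iX}$. Then $\mu$ is stationary and belongs to $\mathcal G(\theta)$. The criterion at $(\theta,\mu)$ tends to zero, so $\int G_l\,d\mu'=\int G_l\,d\mu$ for all $l$. Thus $H\cdot X$ has the same law under $\mu$ and $\mu'$, and (i) gives $\mu'=\mu$.

Since $\mu$ has full support and local characteristics are continuous, $f_{\theta'}=f_\theta$. The centering conditions then force $\theta'=\theta$. Hence $\tilde\theta_n\to\theta$ in probability. □

## 7. Concluding remarks.

Under (D1) and (D2), the degradation affects only the constants in the minimax risks for the classes (E), (P) and (M), and this holds in every phase. Theorem 3.1 does not use the Gibbs property. It therefore also applies to other procedures built from pattern frequencies.

Three questions remain open. The first is whether the same rates hold when $H$ and $\nu$ must also be estimated. The second is the rate under a band-limited blur, for which we have proved only consistency. The third is the dependence on the number of grey-levels, which Ji also raised. Remark 3.1 suggests a transition to slower rates when $r$ grows with $n$, but our constants are too crude to locate it.
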